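# A Short Proof of Convergence for Noisy Dynamic Weight Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic weight sharing is an anti-Hebbian rule that makes a locally connected network nearly convolutional. Pogodin, Mehta, Lillicrap and Latham showed that it tolerates noisy inputs: the mean squared distance to the noiseless solution decays as $1/k$, up to a floor proportional to the noise variance. Their proof needs convexity in both weights and inputs, block matrix estimates, and an unrolled recursion. Here we give a shorter proof, which bounds both the effect of the noise and the size of the gradient by values of the loss. The leading loss values cancel, and a one-line induction finishes the argument. The proof is self-contained, adds no assumptions, and gives explicit constants.

## 1 Introduction

Convolutional networks use the same weights at every location, but biological neurons cannot copy each other's synapses. Pogodin et al. [1] proposed a way around this. During a sleep-like phase, a group of neurons receives a common input, and each neuron adjusts its weights to bring its response closer to the group average.

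In a real circuit, however, each neuron receives its own noisy version of that input. The theorem of [1] (Appendix A.3) says that this does little harm. For zero-mean isotropic noise of variance $\sigma^2$ and inputs with bounded fourth moments, a suitable learning rate $\eta_k=O(1/k)$ gives

$$
\mathbb E\|W^{k+1}-W^*\|^2=O\!\left(\frac{\|W^{0}-W^*\|}{k+1}\right)+O\!\left(\sigma^2\|W^*\|^2\right). \tag{1}
$$

Here $W^0$ is the initial weight matrix ($W^{\rm init}$ in [1]) and $W^*$ is the noiseless solution. Matrix norms and inner products are Frobenius throughout.

We prove Eq. (1) from two properties of the loss, which is a sum of squares. First, noise can only raise its mean, and by at most $\sigma^2\|W\|^2/2$. Second, its mean squared gradient is at most a constant times its mean. The rate is then set by one number, the minimum of the noiseless loss, which has a closed form.

## 2 Related work

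The only proof of Eq. (1) that we know of is the original one [1], which adapts the analysis of stochastic gradient descent (SGD) by Gower et al. [2]. We keep its first move: expanding the squared distance and using strong convexity in the weights. The original then differentiates the loss with respect to the inputs for a second convexity argument, splits the gradient into block matrices and bounds their norms, and unrolls the recursion into a sum of products. We need none of these steps.

Another route is to treat input noise as a ridge penalty [3] and apply a general SGD theorem, such as that of [2], to the noisy objective. Besides proving that theorem and checking its smoothness condition, one must find the noisy minimizer, bound the gradient variance there, and transfer the result back to $W^*$. Our argument involves neither the noisy minimizer nor a gradient variance.

The individual tools are known. Bounding the squared gradient by the loss, in order to compare with a fixed reference point, is the self-bounding technique of online and stochastic learning [4, 5, 6]. Handling unbounded inputs through kurtosis and Cauchy–Schwarz comes from work on least-squares SGD [7; 8, Section 2.1]. The final induction is standard [9, 10]. Our contribution is to combine these tools with the comparison of noisy and noiseless losses in Eq. (9) and the identity in Eq. (7).

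## 3 Dynamic weight sharing

### 3.1 The update rule

There are $N$ neurons, whose weights $w_i\in\mathbb R^d$ form the rows of $W$, and $M$ patterns $x_m\in\mathbb R^d$. A bar denotes an average over neurons. Each step draws a uniform index $m$ and a noise matrix $E$ with rows $\epsilon_i$, independently of each other and of the past. Neuron $i$ has input, response and centered response

$$
y_i=x_m+\epsilon_i,\qquad z_i=w_i^\top y_i,\qquad r_i=z_i-\bar z .
$$

For a fixed $\gamma>0$, the loss on this sample is

$$
f(W)=\frac1{4N}\sum_{i,j}(z_i-z_j)^2+\frac\gamma2\|W-W^0\|^2=\frac12\sum_i\Big(r_i^2+\gamma\|w_i-w_i^0\|^2\Big). \tag{2}
$$

It is $\gamma$-strongly convex in $W$. Starting at $W^0$, the weights follow

$$
W^{k+1}=W^k-\eta_k\nabla f(W^k),\qquad \nabla_{w_i}f=r_iy_i+\gamma(w_i-w_i^0). \tag{3}
$$

As in [1], we assume that for all $i$ and $m$,

$$
\mathbb E\,\epsilon_i=0,\qquad \mathbb E\,\epsilon_i\epsilon_i^\top=\sigma^2I,\qquad \mathbb E\|x_m+\epsilon_i\|^4\le c . \tag{4}
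$$

The remaining assumption of [1], $\mathbb E\|x_m+\epsilon_i\|^2\le\sqrt c$, follows by Cauchy–Schwarz.

### 3.2 Noiseless case

Let $C=\frac1M\sum_m x_mx_m^\top$. Without noise, the mean loss is

$$
\mathcal L(W)=\frac12\sum_i(w_i-\bar w)^\top C\,(w_i-\bar w)+\frac\gamma2\|W-W^0\|^2, \tag{5}
$$

and its unique minimizer $W^*$ satisfies

$$
C(w_i^*-\bar w^*)=\gamma(w_i^0-w_i^*). \tag{6}
$$

Summing over $i$ gives $\bar w^*=\bar w^0$, so $w_i^*=(C+\gamma I)^{-1}(C\bar w^0+\gamma w_i^0)$, which is the solution in [1].

Define $D=2\mathcal L(W^*)/\gamma$. Taking the inner product of Eq. (6) with $w_i^*$ and summing over $i$ shows that, at $W^*$, the sum in Eq. (5) equals $\gamma\langle W^*,W^0-W^*\rangle$. That sum is nonnegative, so

$$
\|W^0-W^*\|^2\;\le\; D=\langle W^0,W^0-W^*\rangle\;\le\;\|W^0\|\,\|W^0-W^*\|. \tag{7}
$$

## 4 A short proof for the noisy case

To write the constants explicitly, let $\kappa\ge1$ be the kurtosis of the noise: the smallest number such that $\mathbb E u^4\le\kappa(\mathbb Eu^2)^2$ for every real affine function $u$ of $E$.

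Finiteness of $\kappa$ is not an extra assumption. By Eq. (4), these functions form a finite-dimensional subspace of $L^4$, and on it the $L^2$ and $L^4$ norms are equivalent. Rescaling the noise does not change $\kappa$, and Gaussian noise has $\kappa\le3$ for all $\sigma$, $N$ and $d$.

**Theorem 1.** *Assume Eq. (4). Take any $\lambda\ge\gamma+\sqrt{\kappa c}$ and $0<\beta<\gamma$, and let $\eta_k=1/(\lambda+\beta k)$. Then for every $k\ge0$,*

$$
\mathbb E\|W^k-W^*\|^2\le\frac{\gamma\lambda}{\gamma-\beta}\cdot\frac{D}{\lambda+\beta k}+\frac{\sigma^2}{\gamma}\|W^*\|^2 . \tag{8}
$$

*In particular, Eq. (1) holds. For instance, $\beta=\gamma/2$ and Eq. (7) give*

$$
\mathbb E\|W^{k+1}-W^*\|^2\le\frac{4\lambda\|W^0\|}{\gamma}\cdot\frac{\|W^0-W^*\|}{k+1}+\frac{\sigma^2}{\gamma}\|W^*\|^2 .
$$

*Proof.* For fixed $W$, let $F(W)=\mathbb Ef(W)$.

**Effect of the noise.** Put $\xi_i=w_i^\top\epsilon_i$. The noise adds the zero-mean term $\xi_i-\bar\xi$ to $r_i$, so $2F-2\mathcal L=\mathbb E\sum_i(\xi_i-\bar\xi)^2$. This lies between $0$ and $\mathbb E\sum_i\xi_i^2=\sigma^2\|W\|^2$. Hence

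$$
2F(W)\ge\gamma D\ \text{ for all }W,\qquad 2F(W^*)\le\gamma D+\sigma^2\|W^*\|^2. \tag{9}
$$

**Size of the gradient.** Cauchy–Schwarz applied to Eq. (3) gives

$$
\|\nabla_{w_i}f\|^2\le\big(\|y_i\|^2+\gamma\big)\big(r_i^2+\gamma\|w_i-w_i^0\|^2\big).
$$

For fixed $m$, the response $r_i$ is affine in $E$, so $\mathbb E\big[\|y_i\|^2r_i^2\big]\le\sqrt{c\,\mathbb Er_i^4}\le\sqrt{\kappa c}\;\mathbb Er_i^2$. Also $\mathbb E\|y_i\|^2\le\sqrt{\kappa c}$. Summing over $i$, averaging over $m$ and comparing with Eq. (2), we get

$$
\mathbb E\|\nabla f(W)\|^2\le2\lambda F(W). \tag{10}
$$

**One update.** Strong convexity gives $\langle\nabla f(W),W-W^*\rangle\ge f(W)-f(W^*)+\frac\gamma2\|W-W^*\|^2$. Expanding the square and using Eq. (10), for any $\eta>0$,

$$
\mathbb E\|W-\eta\nabla f(W)-W^*\|^2\le(1-\gamma\eta)\|W-W^*\|^2+2\eta F(W^*)-2\eta(1-\lambda\eta)F(W). \tag{11}
$$

Apply this conditionally on $W^k$. Since $\lambda\eta_k\le1$, we can insert both bounds of Eq. (9), and the terms $\pm\eta_k\gamma D$ cancel. With $e_k=\mathbb E\|W^k-W^*\|^2$, what remains is

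$$
e_{k+1}\le(1-\gamma\eta_k)\,e_k+\eta_k\sigma^2\|W^*\|^2+\gamma\lambda D\,\eta_k^2 . \tag{12}
$$

**Induction.** Set $b=\sigma^2\|W^*\|^2/\gamma$ and $B=\gamma\lambda D/(\gamma-\beta)$, so that Eq. (8) reads $e_k-b\le B\eta_k$. It holds at $k=0$, because $e_0\le D\le B\eta_0$. If it holds at $k$, then Eq. (12) and $\gamma\eta_k\le1$ give

$$
e_{k+1}-b\le(1-\gamma\eta_k)B\eta_k+(\gamma-\beta)B\eta_k^2=B\eta_k(1-\beta\eta_k)\le\frac{B\eta_k}{1+\beta\eta_k}=B\eta_{k+1}.\qquad\blacksquare
$$

## 5 Discussion

We derived the convergence theorem of [1] from two inequalities for the loss, Eqs. (9) and (10). The noise floor has the explicit constant $1/\gamma$, and the learning rate need not shrink when the noise is scaled down, whereas the original proof caps it at a multiple of $\sigma^2$. Our proof also allows the noise to be correlated across neurons, and it works unchanged for anisotropic noise with $\mathbb E\,\epsilon_i\epsilon_i^\top\preceq\sigma^2I$.

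Three qualifications apply. First, $\lambda$ depends on the shape of the noise through $\kappa$. This dependence can be removed whenever $W^0\ne W^*$, while for $W^0=W^*$ some dependence on the noise is unavoidable (Appendix A.1). Second, "$\eta_k=O(1/k)$" must mean a suitable choice of schedule, since $\eta_k=0$ never moves the weights. Appendix A.2 widens the range of suitable choices. Third, the initial distance is unsquared in the statement of [1] but squared in the last inequality of its proof. Theorem 1 gives the stated form, and the squared form follows from it as well (Appendix A.3). The proof of Theorem 1 uses nothing from the appendix.

## Appendix A: Variants of the bound

### A.1 Constants without the kurtosis

The proof of Theorem 1 works for any $\lambda\ge\gamma$ that satisfies Eq. (10). To find such a $\lambda$ without using $\kappa$, note that Minkowski's inequality gives

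$$
(\mathbb Er_i^4)^{1/4}\le c^{1/4}\Big(\|w_i\|+\frac1N\sum_j\|w_j\|\Big).
$$

Therefore $\sum_i\mathbb E\big[\|y_i\|^2r_i^2\big]\le4c\|W\|^2$, and the pointwise gradient bound in the proof yields

$$
\mathbb E\|\nabla f(W)\|^2\le2(\gamma+\sqrt c)F(W)+4c\|W\|^2 .
$$

It remains to bound $\|W\|^2$ by a multiple of $F(W)$. There are two ways to do so.

**Uniformly over the initial weights.** Suppose that $\sigma>0$, $N\ge2$, and the noise is uncorrelated across neurons, as in [1]. Then $2F(W)\ge\mathbb E\sum_i(\xi_i-\bar\xi)^2=(1-1/N)\sigma^2\|W\|^2$, so we may take $\lambda=\gamma+\sqrt c+8c/\sigma^2$. This corresponds to the cap on the learning rate in [1].

**Uniformly over the noise.** Suppose that $W^0\neq W^*$. Then $0<D\le2\mathcal L(0)/\gamma=\|W^0\|^2$. Both $\|W-W^0\|^2$ and $D$ are at most $2F(W)/\gamma$, so

$$
\|W\|^2\le2\|W-W^0\|^2+2\|W^0\|^2\le\frac{8\|W^0\|^2}{\gamma D}\,F(W).
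$$

We may therefore take $\lambda=\gamma+\sqrt c+16c\|W^0\|^2/(\gamma D)$. With this choice, one schedule and one pair of constants in Eq. (1) serve every $\sigma$ and every noise law satisfying Eq. (4).

The condition $W^0\ne W^*$ cannot be dropped here. Take $N=2$, $d=M=1$, $x_1=1$ and $W^0=W^*=(1,1)^\top$. For $0<\sigma\le1$, let the $\epsilon_i$ be independent, equal to $\pm1/\sigma$ with probability $\sigma^4/2$ each and to $0$ otherwise. Then $\mathbb E\epsilon_i^4=1$, and Eq. (4) holds with $c=8$. The first nonzero step $\eta$ produces a mean squared error of at least

$$
\frac{\eta^2}{4}\,\mathbb E\big[(1+\epsilon_1)^2(\epsilon_1-\epsilon_2)^2\big]\ge\frac{\eta^2}4 .
$$

For a fixed schedule, this is not $O(\sigma^2)$ as $\sigma\to0$.

### A.2 Other learning rates

Eq. (1) holds for $\eta_k=1/(\alpha+\beta k)$ with any $\alpha>0$ and $0<\beta<2\gamma$. Fix $\lambda$ as in Theorem 1 or Appendix A.1. The implied constants below depend only on $\alpha,\beta,\gamma$ and $\lambda$.

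Strong convexity of $\mathcal L$ sharpens the first bound in Eq. (9) to $2F(W)\ge\gamma D+\gamma\|W-W^*\|^2$. Whenever $\lambda\eta_k\le1$, Eq. (12) therefore holds with $1-\gamma(2-\lambda\eta_k)\eta_k$ in place of $1-\gamma\eta_k$.

Let $\mu=\gamma+\beta/2$, which lies in $(\beta,2\gamma)$. Take the first $K$ with $\max(\lambda,\mu)\,\eta_K\le1$ and $\gamma(2-\lambda\eta_K)\ge\mu$. The same induction, started at $K$ with contraction factor $1-\mu\eta_k$, gives

$$
e_k\le\max\left\{\frac{e_K}{\eta_K},\frac{\gamma\lambda D}{\mu-\beta}\right\}\eta_k+\frac{\sigma^2}{\mu}\|W^*\|^2\qquad(k\ge K).
$$

For the first $K$ steps, applying $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ in Eq. (2) gives

$$
F(W)\le2F(W^*)+(\gamma+\sqrt c)\|W-W^*\|^2 .
$$

By Eq. (11), each of these steps multiplies $e_k+F(W^*)$ by at most a constant. Eqs. (7) and (9) then give $e_k=O(D+\sigma^2\|W^*\|^2)$ for $k\le K$. Combining the two ranges of $k$ and using Eq. (7) proves Eq. (1).

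### A.3 The squared initial distance

Scaling $W^0$ by $t$ scales $W^*$ and the whole trajectory by $t$, and the mean squared error by $t^2$. This is why the unsquared form in Eq. (1) carries the factor $\|W^0\|$ in its constant.

For the squared form, let $\nu$ be the smallest nonzero eigenvalue of $C$ (if $C=0$, then $D=0$). Since $C\preceq C^2/\nu$, Eqs. (5) and (6) give

$$
D\le\Big(1+\frac\gamma\nu\Big)\|W^0-W^*\|^2 .
$$

Substituting this into Eq. (8) yields Eq. (1) with $\|W^0-W^*\|^2$ in the numerator, and with constants that do not depend on $W^0$.
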